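# A Dichotomy for the Weighted Rectangles Partitioning Problem with Finite Symmetric Weight Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted rectangles partitioning problem (WRP) asks for a maximum-weight partition of a set of pixels into rectangles. We fix the weights and let the field vary. We assume that the weight of a rectangle depends only on its shape, that it is invariant under rotation, and that only finitely many shapes are worth more than their best subdivision. We determine the complexity of WRP for every such weight table. If no shape other than the domino is worth more than its best subdivision, the linear relaxation is exact on every field. In all other cases WRP is NP-hard, and the relaxation has a gap on some field. The same dichotomy holds for boxes in every higher dimension.

*Keywords:* partition problem, rectangle packing, integer programming, complexity dichotomy
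*2020 MSC:* 90C10, 90C27, 68Q17, 05B40

## 1. Introduction

Deuker and Friedrich [4] introduced WRP as a model of a slot machine. The machine lights up some pixels, groups them into rectangles, and pays a prize for each rectangle. To find easy instances, they characterize the fields whose constraint matrix is balanced. They also raise the question of which weight functions admit special algorithms.

In the application the table of prizes is fixed, and only the field changes. We therefore ask which tables make WRP easy on all fields. We answer this for finite tables that are invariant under rotation: *the only easy case is bipartite matching*. For example, once any shape other than the domino pays more than its best subdivision, by however little, the problem is NP-hard.

### 1.1. Problem Definition

We identify pixels with points of $\mathbb Z^2$. A *field* is a finite set of active pixels, given as a binary matrix. A *weight table* is a function $w:\mathbb N^2\to\mathbb Q$, where $w(k,l)$ is the weight of each $k\times l$ rectangle. It is *symmetric* if $w(k,l)=w(l,k)$.

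**Definition 1.** For a fixed table $w$, the problem WRP($w$) is to partition a given field $F$ into rectangles of maximum total weight. This maximum is denoted by $\operatorname{opt}(F)$.

**Definition 2.** A shape $k\times l\neq1\times1$ is *essential* if $w(k,l)$ exceeds the weight of every partition of the $k\times l$ rectangle into two or more rectangles. A table is *finite* if it has finitely many essential shapes.

A finite list of nonnegative prizes, with all other shapes worth zero, is a finite table. A finite list of permitted weighted shapes that includes $1\times1$ also gives one: assign every other shape the total weight of its pixels.

Subtracting $kl\cdot w(1,1)$ from $w(k,l)$ changes all partitions of a field by the same amount, so we assume $w(1,1)=0$. Essential shapes then have positive weight, and all other rectangles can be subdivided without loss. Thus $\operatorname{opt}(F)$ is the maximum weight of a *packing* of essential rectangles into $F$.

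The *thickness* of a shape is its shorter side. A shape is a *bar* if its thickness is 1, and *thick* otherwise. The *domino* is the bar of length 2. Bars of length at least 3 are *long*.

### 1.2. Related Research

Hardness is known for particular sets of shapes. Fowler, Paterson and Tanimoto [6] treat the packing of equal squares. Berman et al. [3] treat the tile salvage problem, in which copies of one rectangle are packed. Beauquier et al. [2] show that tiling with one horizontal and one vertical bar is NP-complete if both have length at least two and one has length at least three. These are the closest predecessors of our result. Like them, we use a planar reduction built from wires.

Later work restricts the field. Pak and Yang [10] give a fixed set of rectangles for which tiling simply connected fields is NP-complete, and three rectangles are now known to suffice [13]. Abrahamsen and Stade [1] prove hardness of packing $2\times2$ squares into simple polygons.

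These results do not classify weight tables, because hardness need not survive the addition of shapes. For instance, adding the rotated bars to the hard pair $2\times1$, $1\times3$ makes tileability decidable in linear time [11]. With weights, any valuable shape that happens to fit into a gadget can destroy it. We need gadgets that work whatever the rest of the table is. Our theorem is a weighted geometric counterpart of the theorem of Kirkpatrick and Hell [9], by which partitioning a graph into copies of a fixed connected graph on at least three vertices is NP-complete.

Neither assumption on the table can be dropped. Without symmetry, a table of horizontal bars can be solved row by row. Without finiteness, the table $w\equiv-1$ gives the minimum rectangle partition problem, which is polynomial; see [5].

### 1.3. Structure of this Work

Section 2 settles the domino case and gives a criterion for hardness in terms of gadgets. Section 3 constructs these gadgets for all remaining tables. The main result, Theorem 12, is stated in Section 4 together with its extension to higher dimensions. Section 5 lists the cases that remain open.

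## 2. Solving WRP

From now on, $w$ is symmetric and finite.

### 2.1. IP Formulation

As in [4], we use one variable for each rectangle $r\subseteq F$:

$$\max\sum_r w_rx_r\quad\text{s.t.}\quad\sum_{r\ni b}x_r=1\quad\forall\, b\in F,\qquad x_r\in\{0,1\}.\tag{1}$$

The linear relaxation replaces $x_r\in\{0,1\}$ by $x_r\ge0$. It is *exact* on $F$ if its value is $\operatorname{opt}(F)$.

**Proposition 3.** *If no shape other than the domino is essential, the relaxation is exact on every field, and WRP($w$) is solvable in polynomial time.*

*Proof.* In any fractional or integral solution, each rectangle can be replaced without loss by dominoes and single pixels. What remains is a matching problem in the adjacency graph of the pixels. This graph is bipartite, so its fractional matching polytope is integral. □

### 2.2. Hard WRP Instances

We call $w$ *hard* if WRP($w$) is NP-hard and the relaxation is not exact on some field. Two sets of pixels are *apart* if they are disjoint and no pixel of one shares a side with a pixel of the other.

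**Definition 4.** A *gadget* is a field $G$ with distinguished pixels, called *ports*. Each port $p$ has one of the *directions* NE, NW, SE, SW. Let $Q_p$ be the closed quadrant with apex $p$ in that direction. We require that $Q_p\setminus\{p\}$ and $G\setminus\{p\}$ are apart, and that the quadrants of different ports are apart.

If a long bar is essential, we also require each port to have exactly one neighbor in $G$. The *type* of the port is then horizontal or vertical, according to the position of this neighbor. If no long bar is essential, all conditions on types below are void.

For each table we will choose a *price* $\mu$ and one of two *modes*, common to all gadgets.

- In *removal mode*, ports are normally present, and *switching* a port removes it.
- In *addition mode*, ports are normally absent, and switching a port adds it.

Let $G_A$ be the field obtained by switching the set $A$ of ports. Put $v(F)=\operatorname{opt}(F)-\mu|F|$. The *loss* of $A$ is

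$$\lambda_G(A)=v(G_\emptyset)-v(G_A).$$

**Definition 5.** Let $G$ be a gadget whose loss is nondecreasing in $A$.

- $G$ is a *connector* if it has two ports and $\lambda_G(A)=0$ exactly when $|A|\le1$. It is *straight* if the ports have opposite directions. Its *displacement* is the vector between the ports.
- A *spacer* is a straight connector whose ports are the lower left and upper right corners of its bounding rectangle, with directions SW and NE. If a long bar is essential, a spacer must be a single row.
- $G$ is a *splitter* if it has ports $0,1,2$ and $\lambda_G(A)=0$ exactly when $A\subseteq\{0\}$ or $A\subseteq\{1,2\}$. Ports 0 and 1 must have opposite directions, perpendicular to that of port 2.

Gadgets may be rotated and reflected, since $w$ is symmetric. Freezing port 2 of a splitter in its normal state gives a straight connector. Freezing port 1 instead gives a connector that we call the *turn*.

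Joining copies of a spacer and of its diagonal mirror image alternately, port to port, gives a *ray*. Two consecutive spacers advance the ray by a vector $(K,K)$. A ray can start at any port $p$, with the type opposite to that of $p$, and it stays inside $Q_p$.

A straight connector is *insertable* if its ports have different types. It can then be inserted at every second joint of a ray in its direction. Any other straight connector becomes insertable when one spacer is attached. Let $\Lambda\subseteq\mathbb Z^2$ be the lattice generated by the displacements of all insertable connectors. It is invariant under the symmetries of the square.

**Theorem 6.** *Suppose that, for some price and mode, there are a splitter and a spacer, and that $\Lambda$ contains both $(1,1)$ and the displacement of the spacer. Then $w$ is hard.*

*Proof.* We reduce from vertex cover in planar graphs of maximum degree three, which is NP-hard [7].

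*Networks.* Suppose that a field $F$ is a union of gadgets which overlap only in ports, with each port in at most two gadgets. Unshared ports are frozen in a prescribed state. Suppose also that every essential rectangle in $F$ lies in one gadget.

A packing of $F$ then amounts to giving each shared port to one of its two gadgets and packing the gadgets separately. In both modes, each shared port is switched in exactly one of its gadgets. Hence

$$v(F)=\sum_G v(G_\emptyset)-\min\sum_G\lambda_G(A_G),\tag{2}$$

where the minimum is over these choices.

Fix a finite list of connectors, consisting of the spacer, the two connectors obtained from the splitter, and insertable connectors whose displacements generate $\Lambda$. Let $J>0$ be the least loss of a listed connector with both ports switched. A *wire* is a chain of listed connectors in which each occurs at least once.

If both end ports of a wire are switched, then some connector in it has both ports switched. We can choose this connector freely and switch just one port in each of the others. So the least loss of the wire is $J$, and we call it *violated*. If at most one end port is switched, the least loss is zero. Thus a wire between two splitters is violated exactly when neither splitter switches the port at which the wire is attached.

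*The reduction.* For each vertex $x$ of the given graph take two splitters $A_x$ and $B_x$, and add the following wires.

- Join port 0 of $A_x$ to port 1 of $B_x$.
- Attach to port 0 of $B_x$ a wire whose far end is frozen as switched.
- For each edge $xy$, join a remaining port of $A_x$ or $B_x$ to a remaining port of $A_y$ or $B_y$.

Unused ports are frozen in their normal state.

A splitter with positive loss switches port 0 and another port, so by monotonicity its loss is at least $J$. Unswitching port 0 removes this loss and violates at most one more wire. We may therefore assume that all splitters have loss zero.

Call $x$ *paid* if one of its first two wires is violated. If $x$ is unpaid, then $B_x$ switches only port 0, and hence so does $A_x$. The wire of an edge between two unpaid vertices is therefore violated. The paid vertices, together with one endpoint of each violated edge, form a vertex cover.

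Conversely, given a vertex cover, let $A_x$ and $B_x$ switch $\{1,2\}$ if $x$ is in the cover, and $\{0\}$ otherwise. This violates one wire per vertex of the cover. So the minimum in (2) is $J$ times the vertex cover number.

*Layout.* The splitters and wires form a planar graph of maximum degree three. It has an orthogonal grid drawing of polynomial area with a bounded number of bends per edge, computable in polynomial time [12]. Rotate the drawing by $45^\circ$.

A splitter and its mirror image realize both cyclic orders of three ports. After refining the grid and adding boundedly many bends per edge, we may thus assume that each route leaves its ports in their directions and has at least one bend. Enlarge the drawing by a large constant factor and place the splitters at the nodes.

If $\Lambda\ne\mathbb Z^2$, then $\Lambda$ consists of the vectors with even coordinate sum. In this case, color the plane as a checkerboard. The two ports of every straight connector have the same color, because this holds for insertable connectors and for the spacer. Shift each splitter by at most one pixel so that its NE and SW ports are white. All NW and SE ports then have one common color. Since the turn is a copy of the splitter, this rule persists along every chain that starts at a splitter.

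Follow each route with rays, put a turn at each bend, and include one copy of every listed straight connector. Choose the parity of the number of spacers in each ray so that joined ports have different types. The chain ends with the correct direction and type, at a bounded distance from its target port. By the preceding paragraph, the error vector lies in $\Lambda$.

The lattice $\Lambda_0$ generated by $(K,K)$ and $(K,-K)$ has finite index in $\Lambda$. Modulo $\Lambda_0$, the error is therefore a sum of boundedly many listed displacements, and we may prescribe the sign with which each is used. The route has legs along both diagonals, so the corresponding connectors can be inserted. The remaining error lies in $\Lambda_0$. We remove it by adding or deleting pairs of spacers in two perpendicular legs.

All these changes are bounded independently of the enlargement factor. For a large factor, the gadgets other than spacers can thus be kept far from each other and from unrelated rays. Near each such gadget, the rays lie in the quadrants of its ports. By Definition 4, any two adjacent pixels of the resulting field lie in a common gadget.

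There is no cycle of four or fewer gadgets, so each $2\times2$ block lies in one gadget. The same follows for each thick rectangle. An essential long bar cannot pass through a shared port, since the two types differ. Hence (2) applies, and WRP($w$) is NP-hard.

*The gap.* Apply the construction to a triangle. The least loss is $2J$. Now average, in each splitter, optimal partitions for the switched sets $\{0\}$ and $\{1,2\}$. In each wire between two splitters, average the two states with exactly one end switched. In each of the three remaining wires, average the two states of its near end. Every pixel is covered to a total extent of one, and the loss is $3J/2$. So the relaxation is not exact. □

## 3. Gadgets for All Remaining Tables

### 3.1. Strips and Crosses

Suppose that the least thickness of an essential shape is $a\in\{1,2\}$. Every essential rectangle inside a strip of width $a$ spans its full width. The optimal value $H(n)$ of a strip of length $n$ is therefore a knapsack function with finitely many items, each of length at least two. Let $\rho>0$ be the largest ratio of weight to length among these items, and put

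$$h_n=H(n)-H(n-1),\qquad \varphi(n)=\rho n-H(n),\qquad S=\{n:\varphi(n)=0\},\qquad g=\gcd S.$$

The function $\varphi$ is nonnegative and subadditive, and $\varphi(1)=\rho$. The next lemma is a form of the periodicity of knapsack functions [8].

**Lemma 7.** *For large $n$ we have $\varphi(n)=\varphi^*(n\bmod g)$, where $\varphi^*$ vanishes only at $0$. Moreover, for large $n$,*

$$\rho-\varphi^*(1)\le h_n\le\rho+\varphi^*(-1),$$

*with equality on the left if $n\equiv1$ and on the right if $n\equiv0\pmod g$.*

*Proof.* For $e\in S$ we have $\varphi(n+e)\le\varphi(n)$. The values of $\varphi$ are nonnegative multiples of a fixed rational number. So every positive $e\in S$ is an eventual period, and hence so is $g$. The set $S$ contains only multiples of $g$, and it contains all large ones. The inequalities follow from $h_n=\rho-\varphi(n)+\varphi(n-1)$ and the subadditivity of $\varphi^*$. □

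Several of our gadgets are unions of horizontal and vertical strips of width $a$ that meet in $a\times a$ *junctions*. Every rectangle in these gadgets lies in one strip. A rectangle of one strip that meets a junction intersects every rectangle of the other strip that meets it.

We can therefore evaluate such a gadget as follows. Choose one of the two strips as the *owner* of each junction, and delete the junction from the other strip. Add up $H$ over the resulting *pieces*, and maximize over the choices of owners. A missing corner pixel shortens its piece by one.

For $u\ge2$, the *cross* consists of one junction and four arms (Figure 1). The north, east and west arms have length $u$. The ports are as follows.

- Port 0 is the leftmost end pixel of the north arm, with direction NW.
- Port 1 is the lowest end pixel of the east arm, with direction SE.
- Port 2 is the lowest end pixel of the west arm, with direction SW.

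The south arm has length $u$ in removal mode and $u-1$ in addition mode. In the normal state, both choices of owner thus have the same value.

```
              ...0..#...
              ...#..#...
...0#...      ...#..#...      .....p...
...##...      ##########      .....#...
...##...      ...#..#...      .....#...
########      ...#..#...      #########
2######1      #########1      ...#.....
...##...      ...#..#...      ...#.....
...##...      ...#..#...      ...p.....
              ...2..#...
```

*Figure 1: The cross for $a=2$ in addition mode, the splitter of Case 3 in Corollary 10, and a connector of Case 2 in Corollary 10. Dots are inactive pixels. Digits and the letter p mark ports.*

**Lemma 8.** *The strip of length $u+1$, with two opposite corners as ports, is a spacer, and the cross is a splitter, in each of the following situations:*

- *(A) addition mode, with $h_u=\mu$, $\;h_{u+1}<\mu$, $\;h_{2u+a-1}<\mu$ and $h_{2u+a}\le\mu$;*
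- *(R) removal mode, with $h_u>\mu$ and $h_n=\mu$ for all $n>u$.*

*Proof.* In (A), the first and second switch of the strip lose $\mu-h_u=0$ and $\mu-h_{u+1}>0$. In the cross, the ports of the non-owner are switched without loss. The first switch on the owner loses $\mu-h_{2u+a-1}>0$, and a second loses $\mu-h_{2u+a}\ge0$.

In (R), the two switches of the strip lose $0$ and $h_u-\mu>0$. In the cross, the ports of the owner are switched without loss, and each switch on the non-owner loses $h_u-\mu>0$.

In both situations the loss of the cross is nondecreasing. It vanishes exactly when all switched ports lie on one strip. □

### 3.2. Tables without Essential Bars

**Corollary 9.** *If some shape is essential but no bar is, then $w$ is hard.*

*Proof. Case 1: All essential shapes have thickness at least three.* Use removal mode with $\mu=0$. Let $R$ be an essential rectangle of least area. Let $R'$ be a translate whose lower left corner overlaps the upper right corner of $R$ in an $i\times j$ block, where $i,j\in\{1,2\}$. A rectangle in $R\cup R'$ that lies in neither $R$ nor $R'$ has thickness at most two. So the only nonempty packings are $\{R\}$ and $\{R'\}$.

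With the two extreme corners as ports, $R\cup R'$ is a spacer. Varying $i$ and $j$ shows that $\Lambda=\mathbb Z^2$. For $i=j=1$ we obtain a splitter by taking the lower left corner of $R$ as port 0, and the upper right and lower right corners of $R'$ as ports 1 and 2.

*Case 2: The least thickness is two.* Use addition mode with $\mu=\max_n h_n$. Since $h_1=0$ and $H(e)=\rho e$ for some $e>0$, we have $\mu>\rho$.

If the maximum is attained finitely often, let $u$ be the last index that attains it. Otherwise, Lemma 7 gives $\mu=\rho+\varphi^*(-1)$, and we let $u$ be a large multiple of $g$. Then $h_{u+1}=h_{2u+1}\le\rho<\mu$. In both cases Lemma 8(A) applies.

The spacer has displacement $(u,1)$. Thus $\Lambda$ contains $(0,2)$, $(2,0)$, $(u,1)$ and $(1,u)$, and therefore $(1,1)$.

In both cases Theorem 6 applies. □

### 3.3. Tables with an Essential Long Bar

**Corollary 10.** *If a long bar is essential, then $w$ is hard.*

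*Proof.* Here $a=1$. Our gadgets contain no $2\times2$ block, so thick shapes play no role. We verify the hypotheses of Theorem 6 in three cases.

*Case 1: $2\in S$.* Then $\varphi$ vanishes on even numbers. On odd numbers it is nonincreasing, with some final value $c$. It is not constant there, since otherwise $H(n)=\lfloor n/2\rfloor H(2)$ and no long bar would be essential.

Let $u$ be the even number with $\varphi(u-1)>c=\varphi(u+1)$. Use addition mode with $\mu=h_u=\rho+\varphi(u-1)$. For $n>u$ we have $h_n\le\rho+c<\mu$, so Lemma 8(A) applies.

Next, take a row and a column of length $u$ that share an end pixel, with their other ends as ports. Switching the port of the owner loses nothing. Switching the other port loses $\mu-h_{u-1}>0$. This is an insertable connector with displacement $(u-1,u-1)$. The cross gives one with displacement $(u,u)$, up to symmetry. So $(1,1)\in\Lambda$. Since $u$ is even, $\Lambda$ also contains the displacement $(u,0)$ of the spacer.

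*Case 2: $2\notin S$ and $g=1$.* Let $f\ge2$ be the largest integer outside $S$. Use removal mode with $\mu=\rho$. Lemma 8(R) applies with $u=f+1$. At this price, $-v$ is the least possible sum of $\varphi$ over the pieces.

For $\gamma\in\{1,2\}$, take a row with two junctions that are separated by $\gamma$ pixels, and with $f+1$ further pixels beyond each junction. A column of length $f+2$ starts at the left junction and runs down. Another starts at the right junction and runs up. Their far ends are the ports (Figure 1).

If at most one port is switched, let its column own its junction, and let the row own the rest. All pieces are then longer than $f$, and the loss is zero. If both ports are switched, some piece has length $f$ or $\gamma$, and neither lies in $S$.

We thus have two straight connectors with the same port types, whose displacements differ by $(1,0)$. Attaching a spacer to each shows that $\Lambda=\mathbb Z^2$.

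*Case 3: $2\notin S$ and $g\ge2$.* Put $c=\varphi^*(1)$ and use removal mode with $\mu=\rho-c$. Congruences are modulo $g$. By Lemma 7, removing an end of a piece of large length $n$ has nonnegative loss. This loss is zero if $n\equiv1$ and positive if $n\equiv0$. Hence a row of large odd length $n\equiv1$ is a spacer, and its displacement has even coordinate sum.

Put $\gamma=2g-2$, and note that $\gamma\notin S$ both for $g=2$ and for $g\ge3$. Choose a large $\alpha\equiv1$. Take two rows and two columns that cross in four junctions. Each of these four strips consists of $\alpha$ pixels, a junction, $\gamma$ pixels, a junction, and $\alpha$ pixels. The sum of $\varphi$ over the pieces of one strip is as follows.

| Junctions owned | Lengths of the pieces | Sum of $\varphi$ |
|---|---|---|
| 2 | $2\alpha+\gamma+2$ | $\varphi^*(2)\ge0$ |
| 1 | $\alpha$ and $\alpha+\gamma+1\equiv0$ | $c$ |
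| 0 | $\alpha,\ \gamma,\ \alpha$ | $2c+\varphi(\gamma)>2c$ |

Each junction is lost by exactly one strip. So the total is at least $4c$, with equality exactly when each strip owns one junction. There are two such choices, clockwise and counterclockwise. In either, the end of an arm can be removed without loss exactly when its strip does not own the adjacent junction.

Let port 0 be the top of the left column (NW), port 1 the right end of the lower row (SE), and port 2 the bottom of the left column (SW). One optimal choice frees exactly port 0, and the other frees exactly ports 1 and 2. This is a splitter. Up to symmetry, its straight connector has displacement $(j,j)$ with $j=\alpha+\gamma+1\equiv0$, and it is insertable.

Finally, let one row and one column cross. Each has an arm of length $j+1\equiv1$ that ends in a port, and an opposite arm of length $\gamma$. Both choices of owner have equal value. The owner has length $j+\gamma+2\equiv0$, so only the port of the non-owner is free. This is an insertable connector with displacement $(j+1,j+1)$. Thus $\Lambda$ contains $(1,1)$, and with it the displacement of the spacer. □

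### 3.4. Dominoes and Thick Shapes

**Corollary 11.** *If the domino is the only essential bar and some thick shape is essential, then $w$ is hard.*

*Proof.* Scale $w$ so that the domino has weight 1. The *bonus* of an essential thick rectangle $R$ is $w(R)-\lfloor|R|/2\rfloor>0$. Let $R$ be such a rectangle of least area, and let $\varepsilon$ be its bonus.

In Cases 1–3 we use removal mode with $\mu=0$. A row of three pixels is a spacer, and three pixels in an L-shape form a straight connector with displacement $(1,1)$. So only a splitter is needed; see Figure 2.

Each splitter will be colored as a checkerboard so that its ports are white. Its only essential thick rectangles will be $R$ and one copy $R'$, each containing $\lfloor|R|/2\rfloor$ black pixels. The weight of a packing is then the number of black pixels covered, plus $\varepsilon$ for each of $R,R'$ used. Let $\beta$ be the number of black pixels in the splitter. In all three cases the weight is at most $\beta+\varepsilon$, with equality exactly when all black pixels are covered and one of $R,R'$ is used.

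```
                              ....0.
              .......0...     ....#.
....1....     .......#...     2####.
....#....     .....###...     ...###
..#.####2     .....#####2     ...#.#
..##z##..     ...##z##...     ...#.#
#####.#..     ######.....     ...#.#
....#....     ...###.....     ...###
....0....     ...#.......     #####.
              ...1.......     ....#.
                              ....1.
```

*Figure 2: The splitters of Case 1 for a $3\times2$ rectangle, Case 2 for a $3\times3$ rectangle, and Case 3.*

In Cases 1 and 2, let $R=\{0,\dots,k-1\}\times\{0,\dots,l-1\}$ with $k\ge l$, and let $z=(0,0)$. We attach straight paths to $R$ to obtain a set $P$. The splitter is $P\cup(-P)$, and $R'=-R$. Since $R$ and $R'$ share $z$, at most one of them is used.

*Case 1: $kl$ is even and $k\ge3$.* Color $z$ black. Of the three other corners, two are white and one is black. Attach paths going up from the upper left corner, right from the upper right corner, and down from the lower right corner. The path at the black corner has one pixel. The paths at the white corners have two pixels. In the order listed, their ends are port 1 (NE) and port 2 (SE). Port 0 (SW) is the image of port 1 in $-P$.

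If $R$ is used, the black pixel next to port 1 or 2 can only be covered together with that port. If $R'$ is used, match the first pixel of each path in $P$ with its corner. The rectangle $R$ without its four corners has a domino tiling, parallel to an even side. So all black pixels of $P$ are covered without ports 1 and 2. By symmetry, the sets of loss zero are the subsets of $\{0\}$ and of $\{1,2\}$.

*Case 2: $kl$ is odd.* Color the corners white. Attach a path of two pixels going up from $(k-1,l-1)$, ending in port 0 (NE). Attach a path of three pixels going right from $(k-1,l-2)$, ending in port 2 (SE). Port 1 (SW) is the image of port 0 in $-P$.

If $R$ is used, port 0 is needed to cover its black neighbor, and port 2 is not needed. If $R'$ is used, the set $P\setminus\{z\}$ has one more white pixel than black pixels. So at most one of ports 0 and 2 can be spared.

Either one can be spared. Tile the rest of the bottom row of $R$ horizontally and the other rows vertically. The upper right domino and the two attached paths form a path of seven pixels from port 0 to port 2, which can be retiled without either end.

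Hence using $R'$ frees port 0 or port 2, but not both and not port 1. Using $R$ frees exactly ports 1 and 2. This is a splitter.

*Case 3: $R$ is $2\times2$ and $\varepsilon<1$.* Take the ring of twelve boundary pixels of $\{0,1,2\}\times\{-2,\dots,2\}$. Add the path

$$(-3,3),\ (-2,3),\ (-1,3),\ (0,3),\ (1,3),\ (1,4),\ (1,5)$$

and its mirror image in the horizontal axis. Pixels with even coordinate sum are white. Here $R=\{0,1\}\times\{2,3\}$, and $R'$ is its mirror image. Port 0 is $(1,5)$ (NE), port 1 is $(1,-5)$ (SW), and port 2 is $(-3,3)$ (NW).

If both squares are used, one of the black pixels $(0,\pm1)$ is uncovered. The weight is then at most $\beta-1+2\varepsilon<\beta+\varepsilon$. If only $R'$ is used, port 1 is needed. The rest of the ring is a path of ten pixels, which can be tiled. The displayed path can spare port 0 or port 2, and counting colors shows that both cannot be spared. Symmetrically, using only $R$ frees exactly ports 1 and 2. This is a splitter.

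*Case 4: $R$ is $2\times2$ and $\varepsilon\ge1$.* Let $B(n)$ be the largest total bonus of a packing in a $2\times n$ strip. This is a knapsack function as in Section 3.1. Apply Case 2 of Corollary 9 to $B$ to obtain an index $u\ge2$ with

$$\nu:=B(u)-B(u-1)=\max_n\bigl(B(n)-B(n-1)\bigr).$$

Use addition mode with $\mu=\nu+1$.

Let $G$ be the cross of width two or, if $u\ge3$, the strip of length $u+1$, with all ports present. For a set $M$ of ports, let $b(M)$ be the largest total bonus in $G\setminus M$. We claim that

$$\operatorname{opt}(G\setminus M)=|G|/2-|M|+b(M).\tag{3}$$

For the lower bound, take a best bonus packing and fill all remaining complete cross-sections of its pieces with dominoes.

For the upper bound, consider a packing that leaves $U$ pixels of $G\setminus M$ uncovered. Its weight is $(|G|-|M|-U)/2$ plus its bonus, so we may assume $U<|M|$. By parity and $|M|\le3$, we have $U=|M|-2$. It then suffices to show that its bonus is at most $b(M)-1$.

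If an end with a missing corner is completely covered, its remaining pixel lies in a lengthwise domino. This domino covers just one pixel of the next cross-section, and the argument repeats. In the strip we have $U=0$, so the bonus is zero. On the other hand, $b(M)=B(u-1)\ge\varepsilon\ge1$.

In the cross, at least two of the three arms with ports miss a corner and are completely covered. They contain no thick rectangle, and a domino from each enters the junction. Thus at most one thick rectangle meets the junction, and only in one row or column. Let $m$ be the usable length of the third arm with a port. The bonus is at most $B(m)+B(u-1)+\nu$.

Giving the junction to the strip that does not contain the third arm shows that $b(M)\ge B(m)+B(u-1)+B(2u)$. Finally,

$$B(2u)-\nu\ge2B(u)-B(u)\ge\varepsilon\ge1.$$

This proves (3).

By (3), the losses at price $\nu+1$ equal the losses for the bonuses alone at price $\nu$. So the cross is a splitter. If $u\ge3$, the spacer and the lattice are as in Corollary 9.

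If $u=2$, then $\mu=1+\varepsilon$. Take two $2\times2$ squares that share a corner pixel, with the far corners as ports. With zero, one and two ports present, the optimal values are $1$, $2+\varepsilon$ and $3+\varepsilon$. This is a spacer with displacement $(2,2)$. The cross gives the displacement $(3,3)$, so $(1,1)\in\Lambda$.

In all four cases Theorem 6 applies. □

## 4. The Dichotomy

**Theorem 12.** *Let $w$ be a finite symmetric weight table.*

1. *If no shape other than the domino is essential, the relaxation of (1) is exact on every field, and WRP($w$) is solvable in polynomial time.*
2. *Otherwise WRP($w$) is NP-hard, and the relaxation is not exact on some field.*

*Proof.* The first part is Proposition 3. In the second part there are three possibilities: no bar is essential, or a long bar is essential, or the domino is the only essential bar and a thick shape is essential. These are Corollaries 9, 10 and 11. □

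Thus, unless P = NP, a finite symmetric table admits a polynomial algorithm exactly when the plain relaxation already solves it. The theorem also classifies the three usual unweighted objectives.

**Corollary 13.** *Let $T$ be a fixed, finite, nonempty set of rectangles, which may be rotated. Each of the following problems on a given field is polynomial in the stated case and NP-hard otherwise.*

| Problem | Polynomial case |
|---|---|
| Pack as many pieces from $T$ as possible | $T$ contains $1\times1$ or the domino |
| Cover as many pixels as possible by a packing | $T$ contains $1\times1$, or $T$ contains the domino and all its shapes have even area |
| Partition into as few pieces as possible, where $1\times1\in T$ | $T$ contains no shape of area greater than two |

*Proof.* For the first problem, give the shapes of $T$ weight 1. For the second, give them their area. All other shapes have weight zero. In the stated cases, at most the domino is essential. If $T$ contains neither $1\times1$ nor the domino, a smallest shape of $T$ is essential. In the remaining case of the second problem, a smallest shape of odd area in $T$ is essential.

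For the third problem, give the shapes of $T$ weight $-1$ and all other shapes minus their area. The essential shapes are then those of $T$ other than $1\times1$. □

For example, it is NP-hard to minimize the uncovered area with bars of lengths two and three, although a perfect tiling can be recognized in linear time [11].

Deuker and Friedrich also propose WRP in higher dimensions. Definitions 1 and 2 carry over to boxes. A table is symmetric if it is invariant under permutations of the sides, and the domino is the box $1\times\dots\times1\times2$.

**Theorem 14.** *Theorem 12 holds for finite symmetric tables of boxes in every fixed dimension $d\ge3$.*

*Proof.* The proof of Proposition 3 is unchanged. Suppose that a box other than the domino is essential.

*Case 1: The domino is not essential.* Sort the sides of each essential box, and let $(a_1\le\dots\le a_d)$ be lexicographically least. Consider fields $C\times F$, where $C$ is an $a_1\times\dots\times a_{d-2}$ box and $F$ is planar.

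An essential box $(b_1\le\dots\le b_d)$ that fits into $C\times F$ satisfies $b_i\le a_i$ for $i\le d-2$. By minimality, equality holds, and so the box spans $C$. The problem is thus a planar packing problem with a finite, nonempty, symmetric list of positively weighted shapes. The list contains neither $1\times1$ nor the domino, and Theorem 12 applies.

*Case 2: Some essential box other than the domino has at most two sides greater than one.* Restrict to planar fields and apply Theorem 12.

*Case 3: The domino is essential, and all other essential boxes have at least three sides greater than one.* Let $R$ be one of these boxes of least volume. Place it in the nonnegative orthant with a corner at the origin and a $k\times l$ base in the coordinate plane, where $k\ge l\ge2$. If its volume is even, choose $kl$ even.

The part of $R$ outside its base has a domino tiling. If $kl$ is even, tile it layer by layer. If the volume is odd, pair up adjacent layers, which is possible because an odd box without a corner has a domino tiling.

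Now use the splitter of Case 1 or 2 of Corollary 11 with this box and $R'=-R$, and keep all paths and wires in the plane. Only a $2\times2$ base needs a change. There, the two-pixel paths go up from the upper left corner and right from the lower right corner. The one-pixel path at the black corner leaves the plane, in a negative direction along a third side of $R$ of length greater than one.

The only essential boxes in the splitter are dominoes, $R$ and $R'$. Hence the color count of Corollary 11 and the proof of Theorem 6 apply unchanged. □

## 5. Conclusion and Future Work

Balancedness [4] identifies fields on which WRP is easy for all weights. We have answered the complementary question for finite symmetric tables in every dimension $d\ge2$. Such a table reduces to matching on all fields, or it is NP-hard.

Three extensions remain open. The first concerns tables that are not symmetric, where rows and columns can compete at different prices. The second concerns tables with infinitely many essential shapes, which include the polynomial minimum partition problem. In the plane, our proof uses finiteness only for shapes of thickness one and two, so any further easy symmetric table must have infinitely many of these, unless P = NP. The third concerns fields without holes. Our networks have many holes, and the results of [1, 10, 13] suggest asking for which tables they can be avoided.
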